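\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\ybma}{\hat y^{\mathrm{BMA}}}

\title{In-Context Change-Point Adaptation with Subpolynomial Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a regression task switches at an unknown time, the optimal predictor averages over all possible switching times. Dudley, Bi, Liu and Oymak showed that a causal transformer can approximate this average. For $R$ candidate times in dimension $d$, they use $O(R)$ heads, hidden dimension $O(Rd^2)$ and MLPs of unspecified size. We show that the linear dependence on $R$ is unnecessary. Let $N$ be the context length, $\epsilon$ the error and $M=dN/\epsilon$. Five attention layers with $O(\log R)$ heads achieve error $\epsilon$ on every bounded sequence with $\exp(O(\sqrt{\log(2d)\log M}))$ parameters in total and polylogarithmic precision. For fixed $d$ the size is polylogarithmic in $M$, and on data drawn from the model it is polynomial in $d$, $\log N$ and $1/\epsilon$. Each further change point costs three layers. We also prove that recurrent predictors need $\Omega(R)$ bits of state even for $d=1$, and that for $\log N\le d\le N$ the exponent $\sqrt{\log d\log N}$ is optimal among constructions that encode the log posterior linearly.
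\end{abstract}

\section{Introduction}

Forecasters and controllers often face a process whose law changes without warning. Older observations then become misleading, and the predictor does not know how many of them to trust. The Bayesian answer is to keep one hypothesis for each possible change time and to weight the hypotheses by their evidence \cite{adams,fl}. Done directly, this Bayesian model averaging (BMA) costs one regression per hypothesis at every step.

Transformers can carry out regression and model averaging in context \cite{garg,akyurek,zhang}. Dudley, Bi, Liu and Oymak \cite{dudley} extended this theory to prompts with a change point. Their Theorem~1 gives a constant-depth causal transformer that approximates BMA by copying the statistics of all $R$ candidates to the prediction token. It uses $O(R)$ heads and hidden dimension $O(Rd^2)$, and its MLPs come from the universal approximation theorem. Without side information $R$ is as large as the context length, which suggests that not knowing the change time is expensive.

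The difficulty comes from causality. With bidirectional attention, each token could read the totals for the whole prompt and evaluate its own hypothesis. A causal token cannot do so, because the evidence for a change at time $k$ lies in the data after $k$. We show that a small causal transformer can nevertheless weigh all hypotheses without storing them at any one token.

\textbf{Contributions.}
\begin{enumerate}
\item \textbf{Constructive theory.} We obtain the uniform guarantee of \cite{dudley} with a size that is polylogarithmic in $N/\epsilon$ for fixed $d$. The size is $N^{o(1)}$ whenever $d=N^{o(1)}$ and $\epsilon\ge N^{-O(1)}$ (Theorem~\ref{thm:main}). These bounds count the MLPs, and one set of weights serves all candidate sets and priors.
\item \textbf{Several change points.} Up to $Q$ changes are handled in $3Q+2$ layers at essentially the same width (Corollary~\ref{cor:multi}).
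\item \textbf{Data from the model.} For any bounded covariates, size polynomial in $d$, $\log N$ and $1/\epsilon$ suffices with high probability (Theorem~\ref{thm:typical}).
\item \textbf{Lower bounds.} A cost linear in $R$ is unavoidable for recurrent predictors (Theorem~\ref{thm:stream}). Our worst-case exponent is optimal when the log posterior is encoded linearly (Theorem~\ref{thm:rank}).
\end{enumerate}

\textbf{Related work.}
To our knowledge, \cite{dudley} is the best previous transformer construction for this predictor. Other work on non-stationary prompts treats drifting weights \cite{qin} or dynamic regret \cite{chen}. Furuya, de Hoop and Peyr\'e \cite{furuya} prove universality of causal transformers, even with fixed hidden dimension if depth and MLP width are unrestricted. For this reason we bound depth, parameters and precision along with the hidden dimension. Yang, Fearnhead and Grose \cite{bagel} speed up Bayesian change-point inference by merging candidates with similar posteriors. We also group candidates, but keep an accurate weight for each one.

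Several of our ingredients are known. That a few suffix Gram matrices approximate all the others, and keep doing so as data arrive, is the spectral form of the smooth histogram \cite{bo,bdm}. Certifying this by determinants is familiar from linear bandits \cite{aps}. Local expansions over a hierarchy of blocks come from the fast multipole method \cite{gr}. Spreading the work for a block over later time steps is a standard device for dynamic data structures \cite{ovl}. Theorem~\ref{thm:stream} uses the kind of counting argument that separates attention from recurrence in \cite{sht}.

\section{Small Transformers Can Average Over All Change Points}
\label{sec:theory}

This section states the upper bounds and outlines the construction. Appendix~\ref{app} contains the complete proofs.

\subsection{Problem Setup}

We use the model of \cite{dudley}. There are $N\ge2$ pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ with
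\begin{equation}
y_i=\begin{cases}\langle w_1,x_i\rangle+\varepsilon_i,& i\le n_1^*,\\ \langle w_2,x_i\rangle+\varepsilon_i,& i>n_1^*,\end{cases}
\label{eq:model}
\end{equation}
where $w_1,w_2\sim\mathcal N(0,\lambda^{-1}I)$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are independent. Dividing $x_i$ by $\sigma\sqrt\lambda$ and $y_i$ by $\sigma$, we take $\sigma=\lambda=1$. A sequence is \emph{bounded} if $\|x_i\|,|y_i|\le B$, where $B\ge1$ is a constant on which implied constants may depend. Throughout,
\[
0<\epsilon\le\tfrac12,\qquad M=dN/\epsilon,\qquad \nu=d(d+1)/2 .
\]

The side information is a set $\K\subseteq\{1,\dots,N-1\}$ with $|\K|\le R\le N$, together with unnormalized prior weights $\pi_k\in[e^{-N},1]$. The candidates at time $t$ are $\K_t=\K\cap\{1,\dots,t-1\}$. The three cases constructed in \cite{dudley} have $\pi_k=1$, with $\K$ a point, an interval or all of $\{1,\dots,N-1\}$.

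Define the prefix sums $P_s=(A_s,b_s)=\sum_{i\le s}(x_ix_i^\top,x_iy_i)$. For $k\le s$ put
\[
V(k,s)=I+A_s-A_k,\qquad
F(k,s)=\tfrac12(b_s-b_k)^\top V(k,s)^{-1}(b_s-b_k)-\tfrac12\log\det V(k,s).
\]
By Gaussian integration, the marginal likelihood of the segment $(k,s]$ is $e^{F(k,s)}\prod_{k<i\le s}(2\pi)^{-1/2}e^{-y_i^2/2}$. Given the history $Z_{<t}=(x_i,y_i)_{i<t}$, the BMA predictor is therefore
\begin{equation}
\ybma_t=\sum_{k\in\K_t}\alpha_k(t)\,m_k(t),\qquad
\alpha_k(t)\propto e^{g_k+F(k,t-1)},\qquad g_k=\log\pi_k+F(0,k),
\label{eq:bma}
\end{equation}
where $m_k(t)=x_t^\top\mu_k$ and $\mu_k=V(k,t-1)^{-1}(b_{t-1}-b_k)$.

Our transformers begin with a tokenwise embedding MLP. Each \emph{layer} then applies multi-head causal softmax attention and a tokenwise ReLU MLP, both with residual connections. The MLPs may be deep, and their weights count as parameters. The \emph{hidden dimension} is that of the residual stream. Token $t$ contains $(x_t,y_t)$ and the positional encoding
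\[
\mathrm{PE}(t)=\bigl(t,\ \mathbf 1[t-1\in\K],\ \log\pi_{t-1}\bigr),
\]
whose last entry is $0$ if $t-1\notin\K$. At the prediction token, $y_t$ is replaced by $0$. \emph{Precision $p$} means that the guarantee survives rounding all weights, activations, logits and attention weights to $p$ bits.

\subsection{Main Result}

The weights in \eqref{eq:bma} form a softmax over $k$. We arrange for attention itself to compute it.
\begin{enumerate}
\item \emph{Prefix sums (Layer 1):} Token $k+1$ obtains $P_k$ and $g_k$.
\item \emph{Delayed keys (Layer 2):} The candidates are divided into dyadic blocks. Each candidate is copied to a \emph{host} token at or after the end of its block, which builds a key for it.
\item \emph{Queries (Layer 3):} The prediction token covers $\K_t$ by $O(\log R)$ blocks. It reads a summary of each and forms one query per block.
\item \emph{Averaging (Layers 4--5):} One head per block computes the posterior mean within the block. A second pass recovers the total evidence of the block.
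\end{enumerate}

\begin{theorem}[Change-Point BMA with Subpolynomial Width]
\label{thm:main}
Let $r$ be an even integer with $2\le r\le2+\log_2M$. There is a causal transformer $T_\epsilon$ with five layers, at most $3\log_2(R+1)$ heads per layer and hidden dimension
\begin{equation}
D=O\Bigl(d^3\,\log N\,\log(R+1)\;M^{2/r}\tbinom{\nu+r+1}{\nu}\Bigr)
\label{eq:D}
\end{equation}
such that
\[
\bigl|T_\epsilon(Z_{<t},x_t)-\ybma_t\bigr|\le\epsilon
\]
for all $\K$ and $\pi$ as above, all bounded sequences and all $t\le N$ with $\K_t\ne\emptyset$. It has $(D\log M)^{O(1)}$ parameters, and its MLP depth and precision are $(\log M)^{O(1)}$. For suitable $r$,
\begin{itemize}
\item[(a)] $D=O(\log^{\nu+2}M)$ when $d$ is fixed;
\item[(b)] $D\le\exp\bigl(O(\sqrt{\log(2d)\log M})\bigr)$ for all $d$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
\emph{Part 1: Bins that do not depend on the future.} Take a block with last candidate $s$, and bin its candidates by $\log\det V(k,s)$ at resolution about $\delta$. There are $O(d\log N/\delta)$ bins. The matrices $V(k,s)$ are ordered, so within a bin they agree up to a factor $1+\delta$. Adding later data preserves this relation. A host can thus assign its candidate to a bin that is valid at every later time.

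\emph{Part 2: Bilinear logits.} Within a bin, $F(k,t-1)$ and $m_k(t)$ agree with polynomials of degree $O(r)$ in $P_k$, up to error $O(dN\delta^r)$. The key lists the monomials of $P_k$ in the coordinates reserved for its bin. The query lists the coefficients for all bins. Their inner product gives the log weight, and $\delta\asymp M^{-2/r}$ is accurate enough.

\emph{Part 3: Normalization.} The mean logit of a head is within $\log R$ of its log normalizer. Repeating the head with one extra token at that logit reveals the normalizer in a numerically stable way.
\end{proof}

\begin{remark}[The pre-change evidence]
The proof in \cite{dudley} drops the pre-change likelihood on the ground that it cancels. It depends on $k$, so we keep it in \eqref{eq:bma}. Our proof needs only that $g_k$ is polynomially bounded and available at token $k+1$. It therefore also covers weights given by the post-change likelihood alone, for which $g_k$ is a linear function of $\log\pi_k$, $k$ and $\sum_{i\le k}y_i^2$.
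\end{remark}

\begin{remark}[Comparing resources]
Reducing only the number of heads is easy. Each candidate can write $(P_k,g_k)$ to its own coordinates, and one uniform head can collect them all. This keeps the hidden dimension $O(Rd^2)$ of \cite{dudley} and is preferable for small $R$. The gain in Theorem~\ref{thm:main} is in dimension and parameter count. If MLP size and precision are left uncounted, as in \cite{dudley}, universal approximation lets each of our MLPs have one hidden layer.
\end{remark}

Now allow up to $Q$ change points, where $1\le Q\le R$, with an independent Gaussian weight vector on each segment. At time $t$, give each set $\mathcal C\subseteq\K_t$ with $|\mathcal C|\le Q$ the prior weight $\rho_{|\mathcal C|}(t)\prod_{k\in\mathcal C}\pi_k$, and assume these weights are not all zero. Each $\rho_j(t)\in\{0\}\cup[e^{-N},1]$ is supplied in $\mathrm{PE}(t)$ as a flag and a logarithm. The empty set is the hypothesis that no change has happened yet.

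\begin{corollary}[Several Change Points]
\label{cor:multi}
The BMA predictor for this prior is approximated within $\epsilon$ on all bounded sequences by a causal transformer with $3Q+2$ layers and at most $4\log_2(R+1)$ heads per layer. Its hidden dimension $D$ is given by \eqref{eq:D} with $QM$ in place of $M$, plus $O(Q)$. It has $(QD\log M)^{O(1)}$ parameters and precision $(Q\log M)^{O(1)}$.
\end{corollary}

The factor $M^{2/r}$ in \eqref{eq:D} guards against adversarial labels. Under the model, its polynomial dependence on $N$ disappears.

\begin{theorem}[Data from the Model]
\label{thm:typical}
There is a transformer with the resources of Theorem~\ref{thm:main}, but with $(d\log^2M/\epsilon)^{1/r}$ in place of $M^{2/r}$, for which the following holds. Fix $\K$, $\pi$, a time $t$ with $\K_t\neq\emptyset$, and any covariates with $\|x_i\|\le B$. Draw $n_1^*$ from $\K_t$ in proportion to $\pi$, and draw the labels from \eqref{eq:model}. Then the output is within $\epsilon$ of $\ybma_t$ with probability at least $1-1/M$. In particular, $r=2$ gives $D=O(d^{10}\epsilon^{-1/2}\log^3M)$.
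\end{theorem}

\section{Lower Bounds}
\label{sec:lower}

In this section $B=1$ and $\pi_k=1$.

\subsection{Recurrent Predictors}

A \emph{recurrent predictor} reads the pairs in order and updates a finite state by an arbitrary deterministic rule, which may depend on time. It predicts from the state and $x_t$. State-space models and linear attention at finite precision are examples.

\begin{theorem}[Linear Memory Is Necessary]
\label{thm:stream}
Let $d=1$, let $R$ be sufficiently large, and put $n=2R^{10}$, $N=2n+R+1$ and $\epsilon=R^{-4}/4$. Let $\K$ be any candidate set containing $\{n,\dots,n+R\}$. A recurrent predictor that is within $\epsilon$ of $\ybma_N$ on all bounded sequences needs at least $R-2$ bits of state.
\end{theorem}

For these parameters Theorem~\ref{thm:main} gives hidden dimension $O(\log^3R)$. A recurrent predictor that is told the change point needs only $O(\log R)$ bits, for two rounded sums. So the linear tradeoff between information and complexity described in \cite{dudley} does hold for recurrent models.

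\subsection{Linear Encodings of the Posterior}

Our construction writes $\log\alpha_k(t)$, up to a common constant and a small error, as the inner product of a query with a key. After concatenation over heads these vectors have dimension $O(D)$, and the keys use no data beyond the last candidate. Every such representation must be large.

\begin{theorem}[Optimality of the Exponent]
\label{thm:rank}
Let $N$ be sufficiently large and $\log N\le d\le N$. There are an integer $\ell\le\log N$, a bounded prefix of length $N-1-\ell$ and a candidate set $\K$ inside that prefix with the following property. Suppose $\kappa_k\in\mathbb R^W$, $k\in\K$, are such that every bounded continuation of the prefix admits $q\in\mathbb R^W$ and $c\in\mathbb R$ with
\[
|\langle q,\kappa_k\rangle+c-\log\alpha_k(N)|\le1\qquad\text{for all }k\in\K .
\]
Then $W\ge\exp\bigl(\tfrac1{21}\sqrt{\log d\log N}\bigr)-1$.
\end{theorem}

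For $\epsilon\ge N^{-O(1)}$, this matches Theorem~\ref{thm:main}(b) up to the constant in the exponent.

\section{Discussion}

A causal transformer can compute the Bayesian change-point predictor without reserving space for each candidate. In fixed dimension, it needs only polylogarithmic size even when nothing is known about the change time.

\paragraph{Limitations}
The worst-case size is not jointly polynomial in $d$ and $\log N$. Theorem~\ref{thm:rank} rules this out for linear encodings, but it is not a lower bound for all transformers. We do not show that five layers or $\log R$ heads are necessary at our width. The candidate sets must have the form $\K\cap\{1,\dots,t-1\}$. The results concern existence of weights, and we make no claim about training.

\paragraph{Broader implications}
The computational value of change-point information depends on the architecture. It can save a recurrent model a nearly linear factor in memory, while in fixed dimension it can save a softmax transformer at most a polylogarithmic factor in size. Its statistical value, which the experiments of \cite{dudley} demonstrate, is unaffected.

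\begin{thebibliography}{99}
\small
\bibitem{adams} R.~P. Adams and D.~J.~C. MacKay. Bayesian online changepoint detection. arXiv:0710.3742, 2007.
\bibitem{fl} P.~Fearnhead and Z.~Liu. On-line inference for multiple changepoint problems. \emph{J. R. Stat. Soc. B}, 69, 2007.
\bibitem{garg} S.~Garg et al. What can transformers learn in-context? A case study of simple function classes. arXiv:2208.01066, 2022.
\bibitem{akyurek} E.~Aky\"urek et al. What learning algorithm is in-context learning? Investigations with linear models. arXiv:2211.15661, 2022.
\bibitem{zhang} Y.~Zhang, F.~Zhang, Z.~Yang and Z.~Wang. What and how does in-context learning learn? Bayesian model averaging, parameterization, and generalization. arXiv:2305.19420, 2023.
\bibitem{dudley} C.~Dudley, Y.~Bi, X.~Liu and S.~Oymak. In-context learning under regime change. arXiv:2604.16988, 2026.
\bibitem{qin} Z.~Qin, J.~Jiang and Z.~Zhu. Learning to adapt: In-context learning beyond stationarity. arXiv:2604.10946, 2026.
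\bibitem{chen} B.~Chen, S.~Ito and M.~Imaizumi. Optimal dynamic regret by transformers for non-stationary reinforcement learning. arXiv:2508.16027, 2025.
\bibitem{furuya} T.~Furuya, M.~V. de Hoop and G.~Peyr\'e. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.
\bibitem{bagel} Z.~Yang, P.~Fearnhead and D.~Grose. Bagel: A fast Bayesian online changepoint detection algorithm for linear models via posterior merging. arXiv:2611.03230, 2026.
\bibitem{bo} V.~Braverman and R.~Ostrovsky. Smooth histograms for sliding windows. \emph{FOCS}, 2007.
\bibitem{bdm} V.~Braverman, P.~Drineas, C.~Musco, C.~Musco, J.~Upadhyay, D.~P. Woodruff and S.~Zhou. Near optimal linear algebra in the online and sliding window models. \emph{FOCS}, 2020. arXiv:1805.03765, Appendix A.3.
\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
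\bibitem{gr} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.}, 73, 1987.
\bibitem{ovl} M.~H. Overmars and J.~van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. \emph{Inform. Process. Lett.}, 12, 1981.
\bibitem{sht} C.~Sanford, D.~Hsu and M.~Telgarsky. Representational strengths and limitations of transformers. \emph{NeurIPS}, 2023.
\bibitem{yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\bibitem{fearnhead} P.~Fearnhead. Exact and efficient Bayesian inference for multiple changepoint problems. \emph{Stat. Comput.}, 16, 2006.
\end{thebibliography}

\appendix

\section{Full Proofs}
\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Notation and Assumptions}

Write $\|z\|_V^2=z^\top Vz$. For weights $c_i\in[0,1]$, let $C=I+\sum c_ix_ix_i^\top$ and $b=\sum c_ix_iy_i$. The minimum over $w$ of $\|w\|^2+\sum c_i(y_i-w^\top x_i)^2$ equals $\sum c_iy_i^2-b^\top C^{-1}b$ and is nonnegative. Hence
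\begin{equation}
\|C^{-1}b\|_C^2\le\sum c_iy_i^2\le N\max_i y_i^2 .
\label{eq:ridge}
\end{equation}
On bounded sequences this gives $|m_k(t)|\le B^2\sqrt N$. Since $0\le\log\det V\le\operatorname{tr}(V-I)$ for $V\succeq I$, it also gives $|F(k,s)|\le(s-k)B^2/2$.

\subsubsection{Factoring the Posterior on a Block}
\label{app:factor}

Fix $\delta\in(0,1]$, an even $r\ge2$ and a set $\I$ of candidates with largest element $s$. For $k\in\I\setminus\{s\}$, let $k^+$ be the next element of $\I$.

\paragraph{Keys.}
Put $h=\frac13\log(1+\delta)$ and $u_k=h^{-1}\log\det V(k,s)$. Then $u_k$ is nonincreasing in $k$ and lies in $[0,J]$, where $J=\lceil h^{-1}d\log(1+NB^2)\rceil$. For $j=0,\dots,J$ define
\[
\varphi_j(u)=\max(0,1-|u-j|),\qquad \chi_j(u)=\min\bigl(1,\max(0,u-j+2)\bigr).
\]
The $\varphi_j$ sum to one on $[0,J]$, and at most two are nonzero at any point. Set
\[
\omega_j(k)=\chi_j(u_k)-\chi_j(u_{k^+})\quad(k\ne s),\qquad \omega_j(s)=\chi_j(u_s).
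\]
These numbers are nonnegative, and $\sum_{k\in\I}\omega_j(k)\le1$ by telescoping.

Let $\Phi(P_k)$ list the monomials of degree at most $r+1$ in the $\nu$ distinct entries of $A_k$ and degree at most $2$ in $b_k$. The \emph{key} and the \emph{summary} of $k$ are
\[
\kappa_k=\bigl(\varphi_j(u_k)\,\Phi(P_k)\bigr)_{j=0}^J,\qquad
\psi_k=\bigl(\omega_j(k)\,(1,P_k)\bigr)_{j=0}^J .
\]
They depend on the data only through $P_k$, $P_{k^+}$ and $P_s$. Each has dimension at most
\begin{equation}
W=(J+1)\tbinom{\nu+r+1}{\nu}\tbinom{d+2}{2}=O\Bigl(\delta^{-1}d^3\log N\tbinom{\nu+r+1}{\nu}\Bigr).
\label{eq:W}
\end{equation}

\paragraph{Queries.}
For $t>s$ define
\[
C_j=I+\sum_{k\in\I}\omega_j(k)(A_{t-1}-A_k),\qquad
\bar w_j=C_j^{-1}\sum_{k\in\I}\omega_j(k)(b_{t-1}-b_k).
\]
Thus $\bar w_j$ is the ridge estimate that gives observation $i<t$ the weight $c_i=\sum_{k\in\I,\,k<i}\omega_j(k)\in[0,1]$. Treating $P_k$ as a formal variable, write
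\[
V=I+A_{t-1}-A_k,\quad b=b_{t-1}-b_k,\quad z=b-V\bar w_j,\quad E=I-C_j^{-1}V,\quad G=\sum_{a=0}^{r-1}E^aC_j^{-1},
\]
and define the polynomials
\begin{align*}
\hat F_j&=\bar w_j^\top b-\tfrac12\bar w_j^\top V\bar w_j+\tfrac12z^\top Gz-\tfrac12\log\det C_j+\tfrac12\sum_{a=1}^{r-1}\frac{\operatorname{tr}E^a}{a},\\
\hat m_j&=x_t^\top\bar w_j+x_t^\top Gz .
\end{align*}
Both are linear combinations of the entries of $\Phi(P_k)$. Let $q$ and $q'$ concatenate over $j$ the coefficient vectors of $\hat F_j$ and of $\hat m_j$. They depend only on $P_{t-1}$, $x_t$ and $\sum_{k\in\I}\psi_k$.

\begin{lemma}[Factorization]
\label{lem:factor}
Let $k\in\I$, $t>s$ and $V=V(k,t-1)$. Let $\zeta_k$ be the largest value of $\|\mu_k-\bar w_j\|_V$ over those $j$ with $\varphi_j(u_k)>0$. Then $\zeta_k\le3\sqrt N\max_i|y_i|$, and
\[
-\tfrac12\delta^r(\zeta_k^2+d)\le\langle q,\kappa_k\rangle-F(k,t-1)\le\tfrac12\delta^rd,\qquad
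|\langle q',\kappa_k\rangle-m_k(t)|\le\delta^rB\zeta_k .
\]
\end{lemma}

\begin{proof}
The inner products are convex combinations of the $\hat F_j$ and the $\hat m_j$ with weights $\varphi_j(u_k)$. So it suffices to treat one $j$ with $|u_k-j|<1$.

For all $k'\le k$ in $\I$ we have $\chi_j(u_{k'})=1$. Hence $\omega_j$ is a probability vector supported on $k'\ge k$. If $\omega_j(k')>0$, then $u_{k'}>j-2>u_k-3$, so $\det V(k,s)\le(1+\delta)\det V(k',s)$. The eigenvalues of $V(k',s)^{-1}V(k,s)$ are all at least one, so each is at most $1+\delta$. Adding $A_{t-1}-A_s\succeq0$ to both matrices gives
\[
V(k',t-1)\preceq V\preceq(1+\delta)V(k',t-1).
\]
Averaging over $k'$ with weights $\omega_j(k')$ yields
\begin{equation}
C_j\preceq V\preceq(1+\delta)C_j .
\label{eq:sandwich}
\end{equation}
With \eqref{eq:ridge}, this gives $\|\mu_k-\bar w_j\|_V\le(1+\sqrt2)\sqrt N\max_i|y_i|$.

The matrix $E$ is similar to the symmetric matrix $\tilde E=I-V^{1/2}C_j^{-1}V^{1/2}$, whose spectrum lies in $[-\delta,0]$. Since $C_j^{-1}=(I-E)V^{-1}$, the sum defining $G$ telescopes:
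\[
V^{-1}-G=E^rV^{-1}=V^{-1/2}\tilde E^rV^{-1/2}.
\]
Here $0\preceq\tilde E^r\preceq\delta^rI$ because $r$ is even. Now compare $\hat F_j$ and $\hat m_j$ with the identities
\begin{align*}
F(k,t-1)&=\bar w_j^\top b-\tfrac12\bar w_j^\top V\bar w_j+\tfrac12z^\top V^{-1}z-\tfrac12\log\det C_j-\tfrac12\log\det(I-E),\\
m_k(t)&=x_t^\top\bar w_j+x_t^\top V^{-1}z .
\end{align*}
We have $\|z\|_{V^{-1}}=\|\mu_k-\bar w_j\|_V\le\zeta_k$ and $\|x_t\|_{V^{-1}}\le B$. Therefore
\[
0\le z^\top(V^{-1}-G)z\le\delta^r\zeta_k^2,\qquad |x_t^\top(V^{-1}-G)z|\le\delta^rB\zeta_k .
\]
Finally, the alternating series for the logarithm, applied to each eigenvalue, shows that $\log\det(I-E)$ is within $d\delta^r$ of $-\sum_{a=1}^{r-1}\operatorname{tr}E^a/a$.
\end{proof}

\subsubsection{From Circuits to ReLU Networks}

We first build an \emph{ideal transformer}, which has two extra abilities. Its tokenwise maps are circuits whose gates are affine maps, ReLU, products, $\exp$, $\log$ and inversion of symmetric matrices of order at most $d$. Its heads may also be \emph{masked}. In a masked head, tokens carry integer key and query labels, and token $t$ attends only to those $i\le t$ whose key label equals its query label. Such a head may admit token $1$ as well. The admitted set must be nonempty.

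\begin{lemma}[Compilation]
\label{lem:compile}
Consider an ideal transformer with hidden dimension $D$, total size $S$ and total depth $\Delta$, each attention layer counting as one step. Let $U\ge\max(S,\Delta,D,d,N,1/\epsilon)$. Suppose that on all valid inputs, every value and coefficient is at most $U$ in magnitude, every argument of $\log$ is at least $1/U$, and every inverted matrix is $\succeq I$. Then an ordinary transformer with the same numbers of layers and heads reproduces its output within $\epsilon/2$. It has $O(1)$ extra coordinates per head and $(SDd\log U)^{O(1)}$ parameters, and its MLP depth and precision are $(\Delta\log U)^{O(1)}$.
\end{lemma}

\begin{proof}
Let $p$ be a large constant multiple of $\Delta\log U$. We approximate each gate within $2^{-p}$ on all arguments within $1/(2U)$ of valid ones, entry by entry. By \cite[Proposition~3]{yarotsky} and its proof, multiplication on $[-1,1]^2$ is approximated within $\xi$ by a ReLU network with bounded weights and with size and depth $O(\log(2/\xi))$. Rescaling handles larger ranges. The other gates reduce to products:
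\begin{itemize}
\item For $e^z$, compute $(1+z/2^a)^{2^a}$ by $a=O(p)$ squarings.
\item For $2^{-a}\le z\le2^a$, use $\log z=-a\log2+\sum_{i=-a}^{a-1}\log\operatorname{clip}_{[1,2]}(2^{-i}z)$ with $a=O(\log U)$. On $[1,2]$, take $O(p)$ terms of the Taylor series at $3/2$.
\item For $\frac12I\preceq C\preceq2U^2I$, put $T=I-C/(2U^2)$. Truncate $C^{-1}=(2U^2)^{-1}\prod_{i\ge0}(I+T^{2^i})$ after $O(p)$ factors.
\end{itemize}
Each formula has $O(p)$ stages acting on numbers of size $U^{O(1)}$, so product accuracy $U^{-O(p)}$ suffices.

For a mask with key labels $a_i$ and query label $a'$, add $-\Gamma(a_i-a')^2$ to the logit. This is the inner product of $(1,a_i,a_i^2)$ with $\Gamma(-a'^2,2a',-1)$. To admit token $1$, set the first vector to zero there. Some $\Gamma=U^{O(1)}+p$ leaves total weight at most $2^{-p}$ on excluded tokens.

On these neighborhoods every gate is $U^{O(1)}$-Lipschitz in the maximum norm. So is every attention layer, because logits are quadratic and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. By induction the error after $i$ steps is at most $2^{-p}U^{O(i)}$. By the choice of $p$ it stays below $1/(4U)\le\epsilon/4$.

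The resulting network has total depth $(\Delta\log U)^{O(1)}$, and the logarithms of its weights and widths obey the same bound. Attention only averages values, so this bound also holds for the logarithms of all activations and of the Lipschitz constant of each sublayer. Rounding to $(\Delta\log U)^{O(1)}$ bits therefore adds at most $\epsilon/4$.
\end{proof}

\subsubsection{The Construction}

\paragraph{Layer 1: Prefix sums.}
The embedding appends $x_tx_t^\top$ and $x_ty_t$ to token $t$. As in \cite{dudley}, a uniform head followed by multiplication by $t$ gives prefix sums. Token $t$ subtracts its own term to get $P_{t-1}$. Summing the indicators in the positional encoding gives $n(t)=|\K_t|$.

Call token $k+1$ \emph{marked} if $k\in\K$. Its \emph{rank}, which is also the rank of candidate $k$, is $n(k+1)$. Token $1$ is never marked. A marked token computes $g_k$ from $P_k$. Here and below we use $\log\det V=-\sum_i\log\bigl((V_{\le i})^{-1}\bigr)_{ii}$, where $V_{\le i}$ is the leading $i\times i$ submatrix.

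\paragraph{Layer 2: Delayed keys.}
For each \emph{level} $0\le\ell<\lfloor\log_2(R+1)\rfloor$ and each $p\ge1$, the block $\I_{\ell,p}$ consists of the candidates with ranks in $((p-1)2^\ell,p2^\ell]$. At level $\ell$, the marked token of rank $\varrho\ge2^\ell$ \emph{hosts} the candidate of rank $\varrho-2^\ell+1$. The hosts of $\I_{\ell,p}$ thus have ranks in $[p2^\ell,(p+1)2^\ell)$. Each of them can see all marked tokens of that block.

Use three masked heads per level, with ranks as key labels and label $0$ on unmarked tokens. The host of $k$ fetches $(P_k,g_k)$, $P_{k^+}$ and $P_s$, where $s$ is the last candidate of the block. If $k=s$, it fetches $P_s$ in place of $P_{k^+}$ and ignores it. The host then computes $\kappa_k$ and $\psi_k$. A token that is not a host at level $\ell$ uses query label $0$, and multiplies both what it fetches and what it computes by zero.

\paragraph{Layer 3: Queries.}
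Let $n=n(t)$. Call $\I_{\ell,p}$ \emph{ready} if $(p+1)2^\ell\le n+1$. This says that all its hosts are at positions at most $t$. A ready block is contained in $\K_t$, both its halves are ready, and every singleton in $\K_t$ is ready. So the maximal ready blocks, which we call \emph{active}, partition $\K_t$.

If $\I_{\ell,p}$ is active, then $\I_{\ell+1,\lceil p/2\rceil}$ is not ready. Hence
\[
p+1\le(n+1)2^{-\ell}<p+3 ,
\]
and each level has at most two active blocks.

We use two masked heads per level. A host's key label is the index $p$ of the block it serves, and other tokens have label $0$. The query label is the index of an active block, or $0$ if the head is not needed. With zero logits, the head for an active block $\I$ returns $2^{-\ell}\sum_{k\in\I}\psi_k$. Token $t$ then computes the vectors $q,q'$ for $\I$. An unneeded head returns zero, for which the formulas remain well defined with $C_j=I$.

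\paragraph{Layer 4: Averaging within blocks.}
With the same masks, the head for $\I$ uses logits $\hat f_k=g_k+\langle q,\kappa_k\rangle$ and values $(g_k,\kappa_k)$. Its attention weights are $\beta_k=e^{\hat f_k-L_\I}$, where $L_\I=\log\sum_{k\in\I}e^{\hat f_k}$. Taking inner products of its output with $(1,q)$ and $(0,q')$, token $t$ obtains
\[
\bar f_\I=\sum_{k\in\I}\beta_k\hat f_k,\qquad \bar m_\I=\sum_{k\in\I}\beta_k\langle q',\kappa_k\rangle .
\]
The difference $L_\I-\bar f_\I$ is the entropy of $\beta$, so it lies in $[0,\log R]$.

\paragraph{Layer 5: Averaging across blocks.}
Repeat each head, now also admitting token $1$ with logit $\bar f_\I$. Token $1$ is not a host, so this only requires pairing a key coordinate $\mathbf 1[i=1]$ with a query coordinate $\bar f_\I$. Use $\mathbf 1[i=1]$ as the value. The output is
\[
\theta=\bigl(1+e^{L_\I-\bar f_\I}\bigr)^{-1}\in\bigl[\tfrac1{R+1},\tfrac12\bigr],
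\]
which gives $L_\I=\bar f_\I+\log(1-\theta)-\log\theta$. Let $L^*$ be the largest $L_\I$ over active blocks. The final output is
\[
\tilde y_t=\frac{\sum_{\I\text{ active}}e^{L_\I-L^*}\bar m_\I}{\sum_{\I\text{ active}}e^{L_\I-L^*}}
=\sum_{k\in\K_t}\hat\alpha_k\langle q',\kappa_k\rangle,\qquad \hat\alpha_k\propto e^{\hat f_k},
\]
where each $k$ uses the vectors of its active block. Division is carried out with $\exp$ and $\log$.

Unneeded heads are excluded by flags. To keep all gates in their domains at every token, we clip $\theta$ to the interval above, the exponents to at most $0$ and the denominator to at least $1$. This changes no value that is used.

\paragraph{Choosing tolerances.}
Take $\delta=M^{-2/r}/(10B^2)$ and $\eta=5B^2dN\delta^r$, so that $\eta\le\epsilon/(20B^2M)$. By Lemma~\ref{lem:factor}, every logit and every mean has error at most $\eta$. Hence $\hat\alpha_k/\alpha_k(t)\in[e^{-2\eta},e^{2\eta}]$, and
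\[
|\tilde y_t-\ybma_t|\le\eta+(e^{2\eta}-1)B^2\sqrt N\le5B^2\sqrt N\,\eta\le\epsilon/4 .
\]

\paragraph{Resource accounting.}
Each level uses at most three heads per layer and $O(W)$ coordinates. With \eqref{eq:W}, this gives \eqref{eq:D}.

Labels and flags come from binary arithmetic on $n(t)$, $t$ and the mark. ReLU circuits of polylogarithmic size do this exactly, since $\mathbf 1[a\ge c]=\mathrm{ReLU}(a-c+1)-\mathrm{ReLU}(a-c)$ for integers $a,c$. For each bin, the coefficients in $q$ and $q'$ are obtained from $O(r)$ products of matrices whose entries are polynomials with at most $W$ terms. The sum of the absolute coefficients of a polynomial is submultiplicative, so all these coefficients are at most $M^{O(r)}$. The monomials and $D$ obey the same bound.

Lemma~\ref{lem:compile} therefore applies with $S=(D\log M)^{O(1)}$, $\Delta=(\log M)^{O(1)}$ and $U=M^{O(r)}$. It gives the stated parameter count, MLP depth and precision, with total error below $\epsilon$. No weight depends on $\K$ or $\pi$.

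For (a), take $r=2\lceil\frac12\log_2M\rceil$, so that $M^{2/r}\le4$. For (b), use $\binom{\nu+r+1}{\nu}\le(\nu+1)^{r+1}$ to get
\[
\log D=O\bigl(r\log(2d)+r^{-1}\log M+\log\log M\bigr),
\]
and take $r=2\lceil\sqrt{\log M/\log(2d)}\,\rceil$. \qed

\subsection{Proof of Corollary~\ref{cor:multi}}

Give a set $\mathcal C\subseteq\K_t$ the score $\sum_{k\in\mathcal C}\log\pi_k$ plus the sum of $F$ over the segments into which it cuts $Z_{<t}$. Let $L_j(t)$ be the log-sum-exp of the scores of all $j$-element subsets of $\K_t$. Define $L_j^-(t)$ in the same way using only subsets of $\K_{t-1}$. Then $L_0(t)=L_0^-(t)=F(0,t-1)$. Conditioning on the last change point, as in the usual recursions \cite{fearnhead}, gives
\begin{equation}
e^{L_j(t)}=\sum_{k\in\K_t}e^{g_k^{(j)}+F(k,t-1)},\qquad g_k^{(j)}=\log\pi_k+L_{j-1}^-(k+1).
\label{eq:rec}
\end{equation}
The same sum over $\K_{t-1}$ gives $L_j^-(t)$. The prediction given $j\ge1$ changes is the average of $m_k(t)$ with the weights in \eqref{eq:rec}. For $j=0$ it is the ridge prediction from $P_{t-1}$. BMA combines these predictions with weights proportional to $\rho_j(t)e^{L_j(t)}$.

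Run two copies of Layers 3--5 in parallel, with $n=|\K_t|$ and $n=|\K_{t-1}|$. This uses four heads per level and handles $j=1$. Each further $j$ takes three layers: the hosts fetch $g_k^{(j)}$, and Layers 4 and 5 are repeated with the same $\kappa_k$, $q$ and $q'$. Working coordinates are reused, and two numbers are retained for each $j$.

Every finite $L_j$ or $L_j^-$ has magnitude $O(N^2)$. The ranks determine which are $-\infty$. We store $-cM^2$ in their place, and in place of $\log\rho_j(t)$ when $\rho_j(t)=0$. For a large constant $c$, this changes each nonempty sum by a factor at most $1+\eta$. Log-sum-exp is $1$-Lipschitz in the maximum norm, so $L_j$ and $L_j^-$ have error at most $2j\eta$. The final prediction then has error $O(Q\eta\sqrt N)$. This is at most $\epsilon/2$ when $\delta$ is a small constant multiple of $(QM)^{-2/r}$. Apply Lemma~\ref{lem:compile} with $\Delta=Q(\log M)^{O(1)}$. \qed

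\subsection{Proof of Theorem~\ref{thm:typical}}

Use the same construction with $\delta=c\,(\epsilon/(d\log^2M))^{1/r}$, and put $\tau=c'\log M$. We will choose $c'$ large and then $c$ small. Call $k\in\K_t$ \emph{good} if $\zeta_k^2\le6d\tau$ in its active block and $|m_k(t)|\le B\sqrt\tau$. Otherwise call it \emph{bad}.

\paragraph{The true change point is usually good.}
Condition on $n_1^*=k$, and let $\varphi_j(u_k)>0$. The weights $c_i$ defining $\bar w_j$ depend only on the covariates, and they vanish for $i\le k$ by the proof of Lemma~\ref{lem:factor}. So
\[
\bar w_j-w_2=C_j^{-1}\Bigl(\sum_ic_ix_i\varepsilon_i-w_2\Bigr)
\]
is a centered Gaussian vector. Since $c_i^2\le c_i$, its covariance is at most $C_j^{-1}$, which is at most $2V^{-1}$ by \eqref{eq:sandwich}. Likewise $\mu_k-w_2$ has covariance $V^{-1}$. Each coordinate of $V^{1/2}(\mu_k-\bar w_j)$ is thus a centered Gaussian with variance at most $(1+\sqrt2)^2<6$. Also, $m_k(t)$ is a centered Gaussian with variance $x_t^\top(I-V^{-1})x_t\le B^2$. At most two values of $j$ are relevant, so
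\[
\Pr[n_1^*\text{ is bad}]\le(4d+2)e^{-\tau/2}.
\]

\paragraph{Bad candidates have little posterior mass.}
Let $\gamma=\sum_{k\text{ bad}}\alpha_k(t)$. Whether $k$ is bad is determined by the observed data, and $\alpha(t)$ is the posterior law of $n_1^*$. Hence $\mathbb E\gamma=\Pr[n_1^*\text{ is bad}]$. By Markov's inequality and Gaussian tails, both $\gamma\le e^{-\tau/4}$ and $\max_i|y_i|\le2B\sqrt\tau$ hold except with probability $(4d+2)e^{-\tau/4}+2Ne^{-\tau/2}$. For large $c'$ this is at most $1/M$. We work on the event that both hold.

\paragraph{The prediction error.}
Put $\eta=4Bd\tau\delta^r$. By Lemma~\ref{lem:factor}, good candidates have logit and mean errors at most $\eta$. For every candidate, good or bad, the logit is overestimated by at most $\eta$, and the exact and approximate means are $O(\sqrt{N\tau})$. The ratio of the approximate normalizer to the exact one therefore lies in $[(1-\gamma)e^{-\eta},e^\eta]$. So $\hat\alpha_k=\alpha_k(t)(1+O(\eta+\gamma))$ for good $k$, and the bad candidates have total $\hat\alpha$-mass $O(\gamma)$. It follows that
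\[
|\tilde y_t-\ybma_t|=O\bigl(\eta\sqrt\tau+e^{-\tau/4}\sqrt{N\tau}\bigr).
\]
This is at most $\epsilon/2$ for large $c'$ and small $c$. The number of bins does not depend on the size of the labels. Lemma~\ref{lem:compile} applies to all sequences with $|y_i|\le2B\sqrt\tau$, still with $U=M^{O(r)}$, and \eqref{eq:W} gives the hidden dimension. \qed

\subsection{Proof of Theorem~\ref{thm:stream}}

\paragraph{The sequences.}
Let $s\in\{\pm1\}^R$ and $2\le j\le R-1$. Put
\[
T=R^6,\qquad v=\frac{4j-2}{4R},\qquad w_-=-R^2,\qquad w_+=R^2+2v,\qquad a_i=\frac{4i-2+s_i}{4R}.
\]
The history has three parts:
\begin{enumerate}
\item $n$ identical pairs with $\sum x^2=T-1$ and $\sum xy=Tw_-$;
\item the pairs $(1,a_1),\dots,(1,a_R)$;
\item $n$ identical pairs with $\sum x^2=T-1$ and $\sum xy=Tw_+$.
\end{enumerate}
Set $x_N=1$. In the outer parts $x=\sqrt{(T-1)/n}$ and $|y|=T|w_\pm|/\sqrt{n(T-1)}=2^{-1/2}+o(1)$, so the sequence is bounded. The first two parts do not depend on $j$, and the third does not depend on $s$.

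\paragraph{The posterior.}
Let $f(k)=F(0,k)+F(k,N-1)$. For $0\le i\le R$, apply the identity
\[
\frac{(Tw+Y)^2}{2(T+i)}=\frac{Tw^2}2+wY-\frac{iw^2}2+\frac{(Y-iw)^2}{2(T+i)}
\]
to both segments of the hypothesis $k=n+i$, with $R-i$ in place of $i$ for the second. The last term is $O(1)$, and each log determinant is $\log T+o(1)$. Since $w_-+w_+=2v$, we get
\[
f(n+i)=f_0+(w_+-w_-)\sum_{l=1}^i(v-a_l)+O(1),
\]
where $f_0=(1+o(1))R^{10}$ does not depend on $i$. The terms $v-a_l$ decrease in $l$ and have magnitude at least $1/(4R)$. The sum is maximized at $i^*=j$ if $s_j=-1$, and at $i^*=j-1$ if $s_j=1$. Every other $i$, including $0$ and $R$, has
\[
f(n+i)\le f(n+i^*)-R/2+O(1).
\]

The function $(V,b)\mapsto b^2/(2V)-\frac12\log V$ is convex. On each of $[0,n]$ and $[n+R,N-1]$ the segment statistics are affine in $k$, so $f$ is convex there. Moreover $f(0)=f(N-1)=F(0,N-1)=O(T)$. The same upper bound therefore holds for every $k\ne n+i^*$.

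\paragraph{Counting states.}
As $|m_k(N)|\le\sqrt N$, the other candidates change the prediction by $O(N^{3/2}e^{-R/2})$. Thus
\[
\ybma_N=\frac{Tw_++\sum_{l>i^*}a_l}{T+R-i^*}+o(R^{-4})=w_+-R^{-4}\bigl(R-i^*+o(1)\bigr).
\]
If two sign vectors differ at $j$, their predictions under continuation $j$ differ by more than $2\epsilon$. They must lead to different states after $n+R$ observations. There are thus at least $2^{R-2}$ states. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}

Put
\[
r=\bigl\lceil\sqrt{\log N/\log d}\,\bigr\rceil,\qquad a=\lfloor d^{1/20}\rfloor,\qquad R=a^r,\qquad n=(36R)^{r+1}.
\]
Then $r\le2\sqrt{\log N/\log d}$. For large $N$ we have $a\ge36$ and $2ar+2\le d$, and also
\[
n\le a^{4r^2}\le N^{4/5},\qquad \log R\ge\tfrac1{21}\sqrt{\log d\log N}.
\]
It suffices to show $W\ge R-1$.

\paragraph{Paths.}
Name $2ar+2$ of the coordinates $o$, $o'$, $u_{i,c}$ and $v_{i,c}$, for $i\in[r]$ and $c\in[a]$. A word $\xi\in[a]^r$ defines the path
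\[
o,\ u_{1,\xi_1},\ v_{1,\xi_1},\ \dots,\ u_{r,\xi_r},\ v_{r,\xi_r},\ o' .
\]
Call its $r$ edges $u_{i,\xi_i}v_{i,\xi_i}$ \emph{inner} and its other $r+1$ edges \emph{outer}. For $0<\theta\le1/2$, the bounded pair $x=\sqrt\theta(e_u\pm e_v)$, $y=0$ adds $\pm\theta$ to the entry $uv$ of the Gram matrix. It also adds $\theta$ to the two diagonal entries.

\paragraph{The sequences.}
The prefix runs through all words $\xi$. For each, it adds $-1/(2R)$ to the inner edges of $\xi$, places a candidate $k_\xi$, and then adds $+1/(2R)$ to the same edges. It continues with $n$ copies each of $(e_o/\sqrt n,1)$ and $(e_{o'}/\sqrt n,1)$. This uses $2rR+2n\le4N^{4/5}$ pairs. We pad with zero pairs to length $N-1-\ell$, where $\ell=r+1\le\log N$.

For each word $\xi'$ we use two continuations, $(\xi',+)$ and $(\xi',-)$. Both add $1/2$ to each outer edge of $\xi'$, except that the second adds $-1/2$ to the edge at $o'$.

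Let $V^\pm=V(k_\xi,N-1)$ under these continuations. The contributions of words after $\xi$ cancel off the diagonal. So the off-diagonal entries of $V^\pm$ are supported on the inner edges of $\xi$ and the outer edges of $\xi'$. All diagonal entries are at most $3$, and $b_{N-1}-b_{k_\xi}=\sqrt n(e_o+e_{o'})$.

\paragraph{A diagonal matrix.}
Changing the sign of coordinate $o'$ carries $V^+$ to $V^-$. Their determinants are therefore equal, and the two values of $g_{k_\xi}+F(k_\xi,N-1)$ differ by
\[
X_{\xi'\xi}=2n\,\bigl((V^+)^{-1}\bigr)_{oo'} .
\]
If $\xi\ne\xi'$, the graph of $V^+$ consists of the path of $\xi'$ with at least one edge missing, together with isolated edges and vertices. Then $o$ and $o'$ are disconnected, so $X_{\xi'\xi}=0$.

If $\xi=\xi'$, the path is a tridiagonal block of $V^+$ of order $2r+2$. Up to sign, the corner entry of its inverse is the product of its edge weights divided by its determinant. By Hadamard's inequality,
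\[
|X_{\xi\xi}|\ge\frac{2n\,(2R)^{-r}\,2^{-(r+1)}}{3^{2r+2}}=\frac{n}{9\,(36R)^r}=4R .
\]

Now subtract the assumed representations for $(\xi',+)$ and $(\xi',-)$. The constants $c$ and the normalizers of $\alpha$ contribute one number per row. We obtain an $R\times R$ matrix of rank at most $W+1$ that is within $2$ of $X$ in every entry. Since $4R-2>2(R-1)$, this matrix is strictly diagonally dominant and hence invertible. Thus $W+1\ge R$. \qed

\end{document}
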